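# Iterative Methods for Mixed Solutions of Nonmonotone Equilibrium Problems without Uniform Convexity: The Rate $2^{-\log^*N}$

Claude

*Autonomous unpublished manuscript*

We study equilibrium problems on the unit ball of a Banach space, governed by a Lipschitz operator which need not be monotone. We ask how accurately a mixed solution can be computed from $N$ evaluations of the operator. Spaces with an equivalent uniformly convex and uniformly smooth norm are known to allow a polynomial rate. We prove that in every other Banach space the worst-case error of every method is at least a constant times $2^{-\log^*N}$, where $\log^*$ is the iterated logarithm. We also construct a scheme which achieves this rate in $C(K)$, in $L_\infty$, and in every Banach lattice whose dual has finite cotype. In the remaining Banach lattices the worst-case error does not tend to zero. The same conclusions hold for ordinary solutions under a sharp Minty condition.

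## 1. Introduction

Let $X$ be a real Banach space with dual $X^*$ and closed unit ball $\mathbb B$. Let $F$ be a bifunction on a set $C\subset X$ which vanishes on the diagonal. For smooth $X$, Bounkhel [1] studied the nonconvex equilibrium problem

$$\text{Find }\bar x\in C\text{ such that }\quad F(\bar x,y)+\rho V(J(\bar x),y)\ge0\quad\forall y\in C,\tag{GEP}$$

where $J$ is the normalized duality mapping and $V(x^*,y)=\|x^*\|^2-2\langle x^*,y\rangle+\|y\|^2$. His convergence results assume that $X$ is uniformly smooth or uniformly convex, that $F$ is strongly monotone, that a solution exists and, in the main theorems, that $C$ is ball compact. We ask what an iterative method can achieve without these assumptions, and whether the geometry of $X$ is really needed.

We take $C=\mathbb B$ and suppose that each function $F(x,\cdot)$, convex or not, has a subgradient $T(x)\in X^*$ in the sense that

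$$F(x,y)+\rho\Delta(x,y)\ge\langle T(x),y-x\rangle\quad\forall x,y\in\mathbb B.\tag{1}$$

Here $\Delta(x,y)=V(J(x),y)$, as for the $V$-prox-regular functions of [1], or $\Delta(x,y)=\|x-y\|^2$. Our standing assumption is that $T$ is Lipschitz. After scaling, $T$ belongs to

$$\mathcal L(X)=\{T:\mathbb B\to X^*:\ \|T(x)\|\le1,\ \|T(x)-T(y)\|\le\|x-y\|\ \ \forall x,y\in\mathbb B\}.$$

In this generality even approximate solutions can fail to exist in a Hilbert space, since its ball has Lipschitz self-maps without approximate fixed points [2]. We therefore consider the mixed problem

$$\begin{gathered}\text{Find a finitely supported probability measure }\pi\text{ on }\mathbb B\text{ such that}\\ \int\big[F(x,y)+\rho\Delta(x,y)\big]\,d\pi(x)\ge-\varepsilon\quad\forall y\in\mathbb B.\end{gathered}\tag{MEP}$$

By (1), $\pi$ solves (MEP) whenever

$$G_T(\pi):=\sup_{y\in\mathbb B}\int\langle T(x),x-y\rangle\,d\pi(x)\le\varepsilon.\tag{2}$$

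The converse holds when $F(x,y)=\langle T(x),y-x\rangle$ and $\rho=0$. Condition (2) covers several familiar notions.

1. For a point mass, $g_T(x):=G_T(\delta_x)=\langle T(x),x\rangle+\|T(x)\|$ is the gap function of the classical variational inequality.
2. For monotone $T$, a measure satisfying (2) is an accuracy certificate in the sense of [3].
3. For general $T$, (2) is the expected variational inequality of [4] with constant deviations. In a concave game it bounds the sum of the players' regrets.
4. The proof of [1, Theorem 12] uses monotonicity only to compare the iterates with one solution. A quantitative comparison of this kind is the *sharp Minty condition*: for some $\bar x\in\mathbb B$,
$$\langle T(x),x-\bar x\rangle\ge\kappa\,g_T(x)\quad\forall x\in\mathbb B.\tag{3}$$
If (2) and (3) hold, some point in the support of $\pi$ satisfies $g_T(x)\le\varepsilon/\kappa$.

An *$N$-step method* evaluates $T$ at no more than $N$ points of $\mathbb B$, each chosen in terms of the previous values, and then returns a measure $\pi$. Only evaluations are counted, and $\pi$ need not be supported on the evaluated points. We put

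$$e_N(X)=\inf_{N\text{-step methods}}\ \sup_{T\in\mathcal L(X)}G_T(\pi).$$

If $X$ is superreflexive, mirror descent shows that $e_N(X)$ decays polynomially. That argument treats the values of $T$ as an arbitrary bounded sequence, and regret bounds of this kind are tied to superreflexivity [5]. In finite dimensions, ellipsoid methods solve (2), as well as variational inequalities under the Minty condition, at a cost polynomial in the dimension [4, 6]. For smooth convex minimization, the conditional gradient method has rate $1/N$ in every norm, and this is nearly optimal on the cube [7]. We know of no earlier dimension-free bound for general nonmonotone operators on the cube.

Our aim is to determine what happens outside the superreflexive spaces. Put $\operatorname{tow}(0)=1$, $\operatorname{tow}(h+1)=2^{\operatorname{tow}(h)}$, and $\log^*N=\min\{h:\operatorname{tow}(h)\ge N\}$. We prove that

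$$e_N(X)\ge c\,2^{-\log^*N}\quad\text{for every nonsuperreflexive Banach space }X,$$

$$e_N(X)\le C_X\,2^{-\log^*N}\quad\text{for every Banach lattice }X\text{ whose dual has finite cotype.}$$

Thus the geometric setting of [1] is, up to renorming, necessary and sufficient for any rate better than $2^{-\log^*N}$. It is not necessary for convergence. On the cube, accuracy $\varepsilon$ can be reached with a number of evaluations independent of the dimension, and the least such number is a tower of height $\log_2(1/\varepsilon)+O(1)$.

Several ideas in the proofs come from earlier work. Averages along slowly varying staircases go back to Kalton's interlacing graphs [8], and Proposition 5 is a quantitative lattice counterpart of his concentration theorem. The recursion from a point to its depth in a tree, used in Propositions 5 and 7, comes from work in differential privacy by Beimel, Nissim, and Stemmer [9] and by Bun, Nissim, Stemmer, and Vadhan [10]. We carry it out for the Kolmogorov distance, where it gives the same factor $2$ per level in both directions. Our scheme selects points from shrinking convex sets, as level methods do [11].

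## 2. Main Results

We recall that a Banach lattice $X$ is *$p$-convex with constant $M$* if
$$\Big\|\Big(\sum|x_i|^p\Big)^{1/p}\Big\|\le M\Big(\sum\|x_i\|^p\Big)^{1/p}$$
for all finite families. An operator $A$ on $X$ is *$q$-concave with constant $M$* if $(\sum\|Ax_i\|^q)^{1/q}\le M\|(\sum|x_i|^q)^{1/q}\|$. The lattice is $q$-concave if its identity is. A $q$-concave lattice satisfies

$$\Big(\sum\|y_i\|^q\Big)^{1/q}\le M\Big\|\sum y_i\Big\|\quad\text{whenever all }y_i\ge0.\tag{4}$$

An inequality built from linear and lattice operations holds in every Banach lattice once it holds in $\mathbb R$. The next lemma collects the classical results that we use.

**Lemma 1.** *Let $X$ be a Banach space.*

1. *(Enflo, Pisier, Asplund; see [12, 13].) $X$ is superreflexive if and only if it has an equivalent uniformly convex and uniformly smooth norm. Both moduli can then be taken of power type.*
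2. *(James; see [12].) If $X$ is not superreflexive, then for every $k$ there are $u_1,\dots,u_k\in\mathbb B$ and $f_1,\dots,f_k$ in the unit ball of $X^*$ such that $\langle f_j,u_i\rangle$ equals $1/2$ for $j\le i$ and $0$ for $j>i$.*
3. *(Maurey and Pisier [14].) If $X^*$ has no finite cotype, then it contains finite families $(z_\tau)$ of every size such that $\frac9{10}\max|c_\tau|\le\|\sum c_\tau z_\tau\|\le\max|c_\tau|$ for all scalars $c_\tau$.*
4. *([15, Sections 1.d and 1.f].) A Banach lattice whose dual has finite cotype is $p$-convex for some $p\in(1,2]$. If $X$ is $p$-convex with constant $M$, then $X^*$ is $q$-concave with constant $M$, where $q=p/(p-1)$.*
5. *(Krivine; see [15, Theorem 1.d.11].) If $X$ is $p$-convex with constant $M$ and $A$ is $p$-concave on $X$ with constant $M'$, then there is a linear operator $U$ from $X$ into an $L_p$-space with $\|U\|\le M$ and $\|Ax\|\le M'\|Ux\|_p$ for all $x$.*

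**Lemma 2.** *Let $X$ be a $p$-convex Banach lattice with constant $M$, where $1<p\le2$, and put $\gamma=(p-1)/(4M^2)$. For every positive $w\in X^*$ there is a convex function $\varphi:\mathbb B\to[0,1]$ such that*

$$\gamma\,\langle w,|a-a'|\rangle^2\le\|w\|^2\Big[\frac{\varphi(a)+\varphi(a')}2-\varphi\Big(\frac{a+a'}2\Big)\Big]\quad\forall a,a'\in\mathbb B.$$

*Proof.* The canonical map from $X$ into its completion for the seminorm $\langle w,|\cdot|\rangle$ is $p$-concave with constant $\|w\|$, by Minkowski's inequality. Part 5 of Lemma 1 gives $U$ with $\|U\|\le M$ and $\langle w,|a|\rangle\le\|w\|\,\|Ua\|_p$. Take $\varphi(a)=\|Ua\|_p^2/M^2$ and apply the inequality
$$\Big\|\frac{f+g}2\Big\|_p^2+(p-1)\Big\|\frac{f-g}2\Big\|_p^2\le\frac{\|f\|_p^2+\|g\|_p^2}2$$
from [16]. $\square$

The following proposition is known (see [5]). We include the argument in the notation of [1].

**Proposition 3.** *If $X$ is superreflexive, then $e_N(X)\le CN^{-1/r}$ for some $C,r<\infty$ depending on $X$.*

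*Proof.* Define $J$ and $V$ by means of the norm in Part 1 of Lemma 1, keeping the original ball $\mathbb B$. Then $V(J(x),y)\ge c\|x-y\|^r$ on $\mathbb B$ for some $c>0$ and $r\ge2$; see [1, Lemma 1]. Let $x_1=0$, and let $x_{t+1}$ minimize $2\lambda\langle T(x_t),\cdot\rangle+V(J(x_t),\cdot)$ over $\mathbb B$. With $s=\|x_{t+1}-x_t\|$, the optimality condition gives
$$2\lambda\langle T(x_t),x_t-y\rangle\le V(J(x_t),y)-V(J(x_{t+1}),y)+2\lambda s-cs^r\quad\forall y\in\mathbb B.$$
The last two terms add up to at most $C\lambda^{r/(r-1)}$. Sum over $t\le N$, take $\lambda=N^{-(r-1)/r}$, and let $\pi$ be the uniform average of $\delta_{x_1},\dots,\delta_{x_N}$. $\square$

For probability measures $\mu,\nu$ on a finite interval of integers, we use the Kolmogorov distance
$$\|\mu-\nu\|_K=\max_t\big|\mu((-\infty,t])-\nu((-\infty,t])\big|.$$
We write $\min\mu$ and $\max\mu$ for the endpoints of the support of $\mu$.

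Our scheme evaluates $T$ at the following lattice averages. Let $a_0,\dots,a_n$ lie in the unit ball of a Banach lattice. For $s\le t$, and for a probability measure $\mu$ on $\{0,\dots,n\}$, put

$$a_{s,t}=a_{t,s}=\bigwedge_{l=s}^ta_l^+-\bigwedge_{l=s}^ta_l^-,\qquad x(\mu)=\sum_{s,t=0}^n\mu(s)\mu(t)\,a_{s,t}.\tag{5}$$

**Proposition 4.** *The point $x(\mu)$ lies in $\mathbb B$ and depends only on $\mu$ and the $a_l$ with $\min\mu\le l\le\max\mu$. Moreover, for all $\mu,\nu$ and all $a\in X$,*

$$\|x(\mu)-x(\nu)\|\le4\|\mu-\nu\|_K,\qquad|x(\mu)-a|\le\sum_{l=\min\mu}^{\max\mu}|a_l-a|.\tag{6}$$

*Proof.* For real numbers, $a_{s,t}$ is the point nearest to $0$ in the convex hull of $a_s,\dots,a_t$. This gives $|a_{s,t}|\le|a_s|$ and $|a_{s,t}-a|\le\sum_{l=s}^t|a_l-a|$, and hence every assertion except the Lipschitz estimate.

Still for real numbers, $a_{s,t}$ moves monotonically from $a_s$ toward $0$ as $t$ moves away from $s$ in either direction. Therefore $\sum_{t<n}|a_{s,t+1}-a_{s,t}|\le2|a_s|$ in every Banach lattice. Summation by parts yields
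$$\Big|\sum_t(\mu-\nu)(t)\,a_{s,t}\Big|\le2\|\mu-\nu\|_K\,|a_s|.$$
By symmetry, $x(\mu)-x(\nu)=\sum_s(\mu+\nu)(s)\sum_t(\mu-\nu)(t)\,a_{s,t}$, and the estimate follows. $\square$

Given $q,M\ge1$, define integers by $n_0=1$ and

$$D_h=(n_h+1)^{2^h},\qquad b_{h+1}=\big\lceil(4^{h+1}MD_h)^q\big\rceil,\qquad n_{h+1}=b_{h+1}^{\,n_h}.\tag{7}$$

Let $\mathcal P_h$ be the set of probability measures on $\{0,\dots,n_h\}$ whose masses are multiples of $2^{-h}$. It has at most $D_h$ elements. The next proposition is the main tool for the upper bound. It says that some value of a Lipschitz map on $\mathcal P_h$ is almost dominated by strictly earlier values.

**Proposition 5.** *Let $Y$ be a Banach lattice satisfying (4), and let $\Phi:\mathcal P_h\to Y$ be $L$-Lipschitz for the Kolmogorov distance. Put $w_t=\bigvee\{\Phi(\nu):\max\nu\le t\}$. Then there is $\mu\in\mathcal P_h$ with $\min\mu\ge1$ and*

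$$\big\|(\Phi(\mu)-w_{\min\mu-1})^+\big\|\le(2-2^{-h})\,2^{-h}L.$$

*Proof.* We use induction on $h$, for all such lattices simultaneously. For $h=0$, take $\mu=\delta_1$.

Let $h\ge1$, $n=n_{h-1}$, and $b=b_h$. Subtracting $\Phi(\delta_0)$ from $\Phi$, we may assume that $w_0=0$ and that all values of $\Phi$ have norm at most $L$.

For $0\le d\le n$, divide $\Omega=\{1,\dots,b^n\}$ into $b^d$ consecutive intervals of equal length, called the intervals of depth $d$. Let $I_d(\omega)=[l_d,r_d]$ be the one containing $\omega$. For $\alpha\in\mathcal P_{h-1}$, put
$$\mu_{\omega,\alpha}=\sum_{d=0}^n\alpha(d)\,\frac{\delta_{l_d}+\delta_{r_d}}2\in\mathcal P_h.$$
If $t<\omega$, this measure gives mass $\frac12\alpha\{d:l_d\le t\}$ to $[0,t]$. If $t\ge\omega$, it gives mass $\frac12\alpha\{d:r_d>t\}$ to $(t,\infty)$. Both sets of depths are initial segments. Hence

$$\|\mu_{\omega,\alpha}-\mu_{\omega,\alpha'}\|_K\le\tfrac12\|\alpha-\alpha'\|_K.\tag{8}$$

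Give $\Omega$ the uniform probability. The lattice $L_q(\Omega;Y)$ satisfies (4) with the same constants. By (8), the map $\alpha\mapsto(\Phi(\mu_{\omega,\alpha}))_\omega$ into this lattice is $L/2$-Lipschitz. The induction hypothesis gives $\alpha$ with $d:=\min\alpha\ge1$ and

$$\big\|(\Phi(\mu_{\omega,\alpha})-A(\omega))^+\big\|_{L_q(\Omega;Y)}\le(2-2^{1-h})\,2^{-h}L,\tag{9}$$

where $A(\omega)=\bigvee\{\Phi(\mu_{\omega,\alpha'}):\max\alpha'<d\}$. Note that $A(\omega)$ depends only on $I_{d-1}(\omega)$ and that $\|A(\omega)\|\le D_{h-1}L$.

The support of $\mu_{\omega,\alpha}$ has endpoints $l_d$ and $r_d$, so $\Phi(\mu_{\omega,\alpha})\le w_{r_d}$. For real $w\le w'$, the function $z\mapsto z\wedge w'-z\wedge w$ is nondecreasing and $1$-Lipschitz, and it equals $(z-w)^+$ when $z\le w'$. Therefore

$$(\Phi(\mu_{\omega,\alpha})-w_{l_d-1})^+\le(\Phi(\mu_{\omega,\alpha})-A(\omega))^++E(\omega),\tag{10}$$

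where $E(\omega)=A(\omega)\wedge w_{r_d}-A(\omega)\wedge w_{l_d-1}\ge0$.

Fix an interval $[l,r]$ of depth $d-1$. The function $A$ is constant on it, and $E$ is constant on each of its $b$ subintervals of depth $d$. The sum of these $b$ values of $E$ telescopes to $A\wedge w_r-A\wedge w_{l-1}$, which is at most $A^+$ because $w_{l-1}\ge0$. By (4) and (7),
$$\|E\|_{L_q(\Omega;Y)}\le b^{-1/q}MD_{h-1}L\le4^{-h}L.$$
Together with (9), this bounds the $L_q$ norm of the left side of (10) by $(2-2^{-h})2^{-h}L$. Hence $\mu=\mu_{\omega,\alpha}$ has the required property for some $\omega$. $\square$

We can now describe the scheme. Let $X,p,M,\gamma$ be as in Lemma 2, and let $q=p/(p-1)$. Fix $h\ge0$ and put

$$n=n_h,\qquad\varepsilon=18\cdot2^{-h},\qquad\theta=\frac{\gamma}{4^{h+1}n^2D_h^2},\qquad R=\lceil2\theta^{-n-1}\rceil.$$

At each moment, $Q$ denotes the set of all points evaluated so far, and
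$$S=\{a\in\mathbb B:\ \langle T(x),x-a\rangle\ge\varepsilon\ \ \forall x\in Q\}.$$
The set $S$ is convex and can only shrink. The scheme is recursive and starts with a call of depth $0$ on $a_0=0$.

**Scheme (RS).** *A call of depth $j\le n$ on points $a_0,\dots,a_j\in\mathbb B$ does the following.*

1. *Evaluate $T$ at the points $x(\mu)$ of (5), for all $\mu\in\mathcal P_h$ with $\max\mu\le j$. If $S$ is now empty, stop the whole scheme.*
2. *Let $w_j$ be the supremum of the elements $|T(x(\mu))|$ from Step 1, and let $\varphi_j$ be the function associated with $w_j$ by Lemma 2. Put $\Psi_j=\sum_{i\le j}\theta^i\varphi_i$, where the $\varphi_i$ with $i<j$ come from the enclosing calls.*
3. *Perform $R$ rounds. In each round, select $a_{j+1}\in S$ with $\Psi_j(a_{j+1})\le\inf_S\Psi_j+\theta^{n+1}$ and, if $j<n$, make a call of depth $j+1$ on $a_0,\dots,a_{j+1}$.*

**Theorem 6.** *Let $X$ be a $p$-convex Banach lattice with constant $M$, where $1<p\le2$. There is $h_0=h_0(p,M)$ such that, for every $T\in\mathcal L(X)$, Scheme (RS) stops with $S=\emptyset$ after at most $\operatorname{tow}(h+h_0)$ evaluations. These evaluations determine a probability measure $\pi$ on $Q$ with $G_T(\pi)\le18\cdot2^{-h}$. Consequently,*
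$$e_N(X)\le C(p,M)\,2^{-\log^*N}.$$

*Proof.* Suppose that $S$ never becomes empty. We first select a branch of the recursion. In a call of depth $j$, the number $\inf_S\Psi_j$ is nondecreasing and stays in $[0,2]$. So during one of the $R$ rounds, including all the calls inside that round, it increases by at most $\theta^{n+1}$. Choose such a round in the call of depth $0$, then such a round in the call of depth $1$ made during it, and so on. We obtain points $a_0,\dots,a_{n+1}$ and the corresponding $w_j,\varphi_j,\Psi_j$.

Let $S_j$ be the set $S$ at the start of the chosen round of depth $j$, and let $m_j=\inf_{S_j}\Psi_j$. For $l>j$, the point $a_l$ is selected during this round, from a set $S'\subset S_j$ with $\inf_{S'}\Psi_j\le m_j+\theta^{n+1}$. Since $0\le\Psi_{l-1}-\Psi_j\le2\theta^{j+1}$, we have
$$\Psi_j(a_l)\le\Psi_{l-1}(a_l)\le\inf_{S'}\Psi_{l-1}+\theta^{n+1}\le m_j+4\theta^{j+1}.$$
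For $l,l'>j$, the midpoint of $a_l$ and $a_{l'}$ lies in $S_j$, so $\Psi_j$ is at least $m_j$ there. All the $\varphi_i$ are convex, and it follows that
$$\frac{\varphi_j(a_l)+\varphi_j(a_{l'})}2-\varphi_j\Big(\frac{a_l+a_{l'}}2\Big)\le4\theta.$$
Since $\|w_j\|\le D_h$, Lemma 2 and the choice of $\theta$ give

$$\langle w_j,|a_l-a_{l'}|\rangle\le\frac{2^{-h}}n\qquad(j<l,l'\le n+1).\tag{11}$$

Form the points $x(\mu)$, $\mu\in\mathcal P_h$, from the selected $a_0,\dots,a_n$. By Proposition 4, the map $\Phi(\mu)=|T(x(\mu))|$ is $4$-Lipschitz, and the elements $w_j$ that Proposition 5 associates with it are those of the selected branch. The lattice $X^*$ satisfies (4) by Part 4 of Lemma 1. Hence there is $\mu$ with $j:=\min\mu-1\ge0$ such that $x=x(\mu)$ satisfies
$$\|(|T(x)|-w_j)^+\|\le8\cdot2^{-h}.$$
The point $a=a_{n+1}$ was selected from $S$ after $x$ had been evaluated. Using (6), (11), and $\|x-a\|\le2$, we obtain
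$$18\cdot2^{-h}\le\langle T(x),x-a\rangle\le\langle w_j,|x-a|\rangle+16\cdot2^{-h}\le17\cdot2^{-h}.$$
This contradiction shows that the scheme stops with $S=\emptyset$.

At that moment the convex set $\{(\langle T(x),x-a\rangle)_{x\in Q}:a\in\mathbb B\}$ is disjoint from $[\varepsilon,\infty)^Q$. Separating the two sets in $\mathbb R^Q$ gives a probability vector $\pi$ with $G_T(\pi)\le\varepsilon$.

It remains to count the evaluations, of which there are at most $(n+1)R^nD_h$. From (7) we have $n_h\ge2^h$ and $\log_2D_h\le n_h^2$. So for some $C_1=C_1(p,M)$ the count is at most $2^{C_1n_h^4}$, and $n_{h+1}\le2^{C_1n_h^3}$. Put $k_h=C_2n_h^3$, with $C_2$ large in terms of $C_1$. Then $k_{h+1}\le2^{k_h}$ and $C_1n_h^4\le2^{k_h}$. The count is therefore at most $\operatorname{tow}(h+h_0)$, where $h_0=\log^*C_2+2$.

Given $N$, take $h=\log^*N-1-h_0$. If this number is negative, use the trivial bound $G_T\le2$. $\square$

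We turn to lower bounds. The next proposition selects, in a Lipschitz way, a random point between the endpoints of the support of a measure.

**Proposition 7.** *There is an absolute constant $K_0\ge1$ with the following property. On every interval of at most $\operatorname{tow}(h)+2$ integers there is a map $\Gamma$, from probability measures to probability measures, such that $\Gamma(\mu)$ is supported in $[\min\mu,\max\mu]$ and*
$$\|\Gamma(\mu)-\Gamma(\nu)\|_1\le K_0\,2^h\,\|\mu-\nu\|_K.$$

*Proof.* Put $s_0=3$ and $s_h=2^{s_{h-1}-1}$, so that $s_h\ge\operatorname{tow}(h)+2$. It suffices to construct maps $\Gamma_h$ on $s_h$ points, with the support property and with Lipschitz constants $L_h=O(2^h)$. Let $\Gamma_0$ be the identity, for which $L_0\le4$.

Let $h\ge1$, $n=s_{h-1}-1$, and $\beta=\beta_h=2^{-h/4}/8$. For $\mu$ on $\{1,\dots,2^n\}$ and $0\le d\le n$, let $m_d$ be the largest mass of one of the $2^d$ dyadic intervals of depth $d$. Then $m_0=1$ and $m_d/2\le m_{d+1}\le m_d$. Let $\chi$ be the continuous function equal to $0$ on $[0,\beta]$, equal to $1$ on $[1-\beta,1]$, and affine in between. Define a probability measure $\alpha_\mu$ on $\{0,\dots,n\}$ by $\alpha_\mu([d,n])=\chi(m_d)$.

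Put $\eta=\|\mu-\nu\|_K$. The masses that $\mu$ and $\nu$ give to an interval differ by at most $2\eta$. Hence

$$\|\alpha_\mu-\alpha_\nu\|_K\le\frac{2\eta}{1-2\beta}.\tag{12}$$

Call $d$ *admissible* for $\mu$ if $\min\alpha_\mu\le d\le\max\alpha_\mu$. In that case $m_d>\beta$. If also $d<n$, then $\beta/2<m_{d+1}<1-\beta$. Define

$$W_d(\mu)=\sum_{I=[l,r]}\big(\mu(I)-\tfrac\beta4\big)^+\Big[\mu((-\infty,l))\,\delta_l+\mu((r,\infty))\,\delta_r\Big]\qquad(d<n),$$

where $I$ runs over the dyadic intervals of depth $d+1$. Put also $W_n(\mu)=\sum_i(\mu(i)-\beta/4)^+\delta_i$.

Every $W_d(\mu)$ is supported in $[\min\mu,\max\mu]$. If $d$ is admissible, the heaviest interval in the sum, or the heaviest atom when $d=n$, contributes mass at least $\beta^2/4$. At most $8/\beta$ terms of the sum are nonzero for $\mu$ or for $\nu$, and each changes by at most $4\eta$ in $\ell_1$ norm. Thus $\|W_d(\mu)-W_d(\nu)\|_1\le32\eta/\beta$. If $d$ is admissible for both measures, the normalizations $\widehat W_d=W_d/\|W_d\|_1$ therefore satisfy

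$$\|\widehat W_d(\mu)-\widehat W_d(\nu)\|_1\le256\,\beta^{-3}\eta.\tag{13}$$

Now set
$$\Gamma_h(\mu)=\sum_d\Gamma_{h-1}(\alpha_\mu)(d)\,\widehat W_d(\mu).$$
Only admissible depths occur in this sum. To compare $\Gamma_h(\mu)$ and $\Gamma_h(\nu)$, apply (13) to the common part of the weights $\Gamma_{h-1}(\alpha_\mu)$ and $\Gamma_{h-1}(\alpha_\nu)$, and bound the rest by their $\ell_1$ distance. With (12), this gives
$$2^{-h}L_h\le\frac{2^{-(h-1)}L_{h-1}}{1-2\beta_h}+2^{17}\,2^{-h/4}.$$
Since $\prod_h(1-2\beta_h)>0$, the sequence $2^{-h}L_h$ is bounded. $\square$

The hard operators are built from affine functions that a method can discover only one at a time.

**Definition 8.** An *$(n,\delta)$-chain* in $X$ consists of a finite set $\Sigma$ and, for each $\sigma\in\Sigma^n$, a point $u_\sigma\in\mathbb B$ and affine functions $\ell_1^\sigma,\dots,\ell_n^\sigma$ with linear parts $v_d^\sigma\in X^*$, such that

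- (i) $\ell_d^\sigma$ depends only on $\sigma_1,\dots,\sigma_d$, and $\|v_d^\sigma\|\le4$;
- (ii) $\ell_d^\sigma(u_\sigma)\ge3/4$ for all $d$;
- (iii) for all $d$, all $x\in\mathbb B$, and all $\sigma_1,\dots,\sigma_{d-1}$, the proportion of $\sigma_d\in\Sigma$ with $\ell_d^\sigma(x)>1/4$ is at most $\delta$.

*Example 9.* Let $n$ and $\delta>0$ be given.

(1) *Every nonsuperreflexive space contains an $(n,\delta)$-chain.* Let $m\ge400/\delta$ and $\Sigma=\{-1,1\}^m$. Regard $\sigma$ as a string of signs $\epsilon_1,\dots,\epsilon_{nm}$ divided into $n$ blocks. Take $u_i,f_j$ from Part 2 of Lemma 1 with $k=2^{nm}$.

Bisect $\{1,\dots,k\}$ repeatedly, keeping the right half at step $s$ if $\epsilon_s=1$ and the left half otherwise. Let $j_s$ be the first index of the right half at step $s$. It depends only on $\epsilon_1,\dots,\epsilon_{s-1}$. Let $u_\sigma=u_i$, where $i$ is the index left at the end. Then $4\langle f_{j_s},u_\sigma\rangle-1=\epsilon_s$. The functions
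$$\ell_d^\sigma(x)=\frac1m\sum_{s\text{ in block }d}\epsilon_s\big(4\langle f_{j_s},x\rangle-1\big)$$
therefore satisfy (i) and (ii). For fixed $x\in\mathbb B$, the summands are martingale differences bounded by $5$. The conditional second moment of $\ell_d^\sigma(x)$ is thus at most $25/m$, and Chebyshev's inequality gives (iii).

(2) *The spaces $\ell_\infty^{nm}$, and $\ell_r$ for large finite $r$, contain $(n,\delta)$-chains.* With the same $m$ and $\Sigma$, take $\ell_d^\sigma(x)=m^{-1}\sum_{s\text{ in block }d}\epsilon_sx_s$ and $u_\sigma=(nm)^{-1/r}(\epsilon_s)_{s\le nm}$. The same argument applies as soon as $(nm)^{-1/r}\ge3/4$, including the case $r=\infty$.

(3) *Suppose that $X^*$ has no finite cotype.* Let $|\Sigma|\ge4/\delta$ and take $(z_\tau)_{\tau\in\Sigma^n}$ from Part 3 of Lemma 1. Let $\ell_d^\sigma=v_d^\sigma$ be the sum of the $z_\tau$ for which $\tau$ agrees with $\sigma$ in the first $d$ places. Choose $u_\sigma\in\mathbb B$ with $\langle z_\sigma,u_\sigma\rangle\ge7/8$. Since $\sum_\tau|\langle z_\tau,x\rangle|\le1$ on $\mathbb B$, conditions (i)–(iii) hold. This chain also satisfies

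$$\Big\|\sum_{d\le n}(\mu-\nu)(d)\,v_d^\sigma\Big\|\le\|\mu-\nu\|_K\tag{14}$$

for all probability measures $\mu,\nu$ on $\{1,\dots,n+1\}$. Indeed, the coefficient of each $z_\tau$ in this sum is the value of $\mu-\nu$ on an initial segment.

**Theorem 10.** *There is an absolute constant $c>0$ such that, for every Banach space $X$ and every $N\ge1$, the following assertions hold.*

1. *If $X$ contains an $(n,\delta)$-chain with $n=N+1$ and $\delta=1/(4n^2)$, and in particular if $X$ is not superreflexive, then $e_N(X)\ge c\,2^{-\log^*N}$.*
2. *If $X^*$ has no finite cotype, then $e_N(X)\ge1/128$.*

*Both bounds remain true for the expected error of randomized methods, and also when the operators are required to satisfy (3) with $\kappa=1/32$.*

*Proof.* In the first case, let $h=\log^*N$, take $\Gamma$ on $\{1,\dots,n+1\}$ from Proposition 7, and put $\lambda=2^{-h}/(64K_0)$. In the second case, use the chain of Example 9(3) with the same $n$ and $\delta$, let $\Gamma$ be the identity, and put $\lambda=1/16$.

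Let $\psi(z)=\min\{1,(4z-1)^+\}$. For $x\in\mathbb B$ and $1\le t\le n+1$, define a probability measure on $\{1,\dots,n+1\}$ by
$$\mu_x^{\sigma,t}([d+1,n+1])=\max_{d\le i<t}\psi(\ell_i^\sigma(x))\qquad(1\le d\le n),$$
an empty maximum being $0$. Put
$$T^{\sigma,t}(x)=-\lambda\sum_{d\le n}\Gamma(\mu_x^{\sigma,t})(d)\,v_d^\sigma.$$
When $t=n+1$, we write simply $\mu_x^\sigma$ and $T^\sigma$.

We have $\|\mu_x^\sigma-\mu_y^\sigma\|_K\le16\|x-y\|$. Hence $T^\sigma\in\mathcal L(X)$, by Proposition 7 in the first case and by (14) in the second.

If $d\le n$ lies in the support of $\Gamma(\mu_x^\sigma)$, then $d\ge\min\mu_x^\sigma$. This forces $\psi(\ell_d^\sigma(x))<1$, that is, $\ell_d^\sigma(x)<1/2$. Writing $s(x)=\Gamma(\mu_x^\sigma)([1,n])$ and using (ii), we get

$$\langle T^\sigma(x),x-u_\sigma\rangle\ge\frac\lambda4\,s(x)\ge0.\tag{15}$$

Since $g_{T^\sigma}(x)\le2\|T^\sigma(x)\|\le8\lambda s(x)$, condition (3) holds with $\kappa=1/32$. Note also that $s(x)=1$ whenever $\ell_n^\sigma(x)\le1/4$.

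For $t\le n$, the measure $\mu_x^{\sigma,t}$ is supported in $[1,t]$, and so is its image under $\Gamma$. Hence $T^{\sigma,t}$ depends only on $\sigma_1,\dots,\sigma_t$. Moreover, $T^{\sigma,t}(x)=T^\sigma(x)$ whenever $\ell_i^\sigma(x)\le1/4$ for all $i\ge t$.

Fix a deterministic $N$-step method and choose $\sigma$ uniformly at random. Consider the auxiliary run in which the $t$-th point $x_t$ receives the answer $T^{\sigma,t}(x_t)$. In this run $x_t$ depends only on $\sigma_1,\dots,\sigma_{t-1}$, and the output $\pi$ does not depend on $\sigma_n$.

By (iii), with probability at least $1-n^2\delta$ we have $\ell_i^\sigma(x_t)\le1/4$ for all $t\le N$ and all $i\ge t$. On this event the auxiliary run coincides with the actual run on $T^\sigma$. Again by (iii), the expectation of $\pi\{x:\ell_n^\sigma(x)>1/4\}$ is at most $\delta$. By (15), the error of the actual run is always nonnegative, and its expectation is at least
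$$\frac\lambda4\,(1-n^2\delta-\delta)\ge\frac\lambda8.$$
This proves both bounds. The finite family $(T^\sigma)$ does not depend on the method, so averaging extends them to randomized methods. $\square$

Combining the two theorems, we obtain our main result.

**Theorem 11.** *A Banach space $X$ has an equivalent uniformly convex and uniformly smooth norm if and only if $\liminf_N2^{\log^*N}e_N(X)=0$. If $X$ is a Banach lattice, exactly one of the following holds.*

1. *$X$ is superreflexive, and $e_N(X)\le C_XN^{-1/r}$ for some $r<\infty$.*
2. *$X$ is not superreflexive, $X^*$ has finite cotype, and $c\,2^{-\log^*N}\le e_N(X)\le C_X\,2^{-\log^*N}$.*
3. *$X^*$ has no finite cotype, and $e_N(X)\ge1/128$ for all $N$.*

*Proof.* The first assertion follows from Part 1 of Lemma 1, Proposition 3, and Theorem 10. The three cases are exclusive because the dual of a superreflexive space has finite cotype. The upper bound in the second case follows from Part 4 of Lemma 1 and Theorem 6. The other bounds are Proposition 3 and Theorem 10. $\square$

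The second case contains $c_0$, $\ell_\infty$, and all infinite-dimensional spaces $C(K)$ and $L_\infty$. The third contains $\ell_1$ and $L_1[0,1]$. The rate of the second case also appears among the spaces considered in [1], once the constants are required to be independent of the space.

**Corollary 12.** *Both $\sup_{2\le r<\infty}e_N(\ell_r)$ and $\sup_me_N(\ell_\infty^m)$ lie between two positive absolute multiples of $2^{-\log^*N}$. In each of these two families, the least number $N(\varepsilon)$ of evaluations that guarantees (2), for all the spaces and all $T\in\mathcal L(X)$, satisfies*
$$\log^*N(\varepsilon)=\log_2(1/\varepsilon)+O(1)\qquad(\varepsilon\to0).$$

*Proof.* All these lattices are $2$-convex with constant $1$, so Theorem 6 gives the upper bound. Example 9(2) and Theorem 10 give the lower bound. $\square$

**Corollary 13.** *Fix $0<\kappa\le1/32$. Theorem 11 and Corollary 12 remain true, with upper bounds multiplied by $1/\kappa$, if the operators are required to satisfy (3) and the method must return a single point $x$, with error $g_T(x)$.*

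*Proof.* The lower bounds are contained in Theorem 10, since a point mass is an admissible output. The measures in Proposition 3 and Theorem 6 are supported on evaluated points. By (3), one of these points has $g_T(x)\le G_T(\pi)/\kappa$. The value $g_T(x)$ is determined by $x$ and $T(x)$, so the method can return the best evaluated point. $\square$

**Corollary 14.** *Let $X$ be a Banach lattice whose dual has finite cotype, and let $F$ satisfy (1) with a Lipschitz operator $T$. Then (MEP) has a solution for every $\varepsilon>0$, with no assumption of monotonicity, compactness, or reflexivity.*

*Proof.* Apply Theorem 6 to a positive multiple of $T$, and integrate (1). $\square$

*Remark 15.* The constraint set in our results is the unit ball; we do not treat the nonconvex constraint sets of [1]. Theorem 6 also uses the lattice structure in an essential way. For nonsuperreflexive spaces that are not lattices and whose duals have finite cotype, such as the bounded operators on $\ell_2$, we have proved only the lower bound.
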